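\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bP}{\mathbf P}
\newcommand{\tP}{\widetilde{\mathbf P}}
\newcommand{\dB}{d_{\mathbf B}^*}
\newcommand{\nmin}{n_{\min}}
\newcommand{\rmin}{\rho_{\min}}

\title{\large\bf A Gram-Matrix Proof of Exact Recovery by Neighborhood
Smoothing in Directed Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aalipur and Qin proved that $K$-means, applied to neighborhood-smoothed
adjacency rows, exactly recovers the communities of a sparse directed
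stochastic block model whose number of communities may diverge. Their proof
rests on a uniform estimation bound for the rows of the probability matrix.
We give a short proof that needs no such bound. The adjacency Gram matrix is
accurate off its diagonal, and smoothing replaces each of its entries by an
average in which the diagonal has little weight. The smoothed rows therefore
have nearly the correct pairwise distances, which is all that $K$-means
requires. The argument consists of two deterministic lemmas and Hoeffding's
inequality, and it proves the theorem with a smaller separation constant. As
by-products, we relax the sparsity condition and rederive the row-wise bound.
\end{abstract}

\noindent{\it Key words and phrases:} community detection; directed networks;
exact recovery; Gram matrix; $K$-means; neighborhood smoothing

\section{Introduction}

In a stochastic block model \citep{holland}, the probability of an edge is
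determined by the unobserved communities of its endpoints. A procedure achieves
exact recovery when it returns the entire community partition with probability
tending to one; see \citet{abbe} for a survey. \citet{aq} established exact
recovery in directed models for a procedure called KMP, which smooths the
adjacency rows by the method of \citet{zlz} and clusters them by $K$-means.
Their block matrix may be asymmetric and singular, the edge density may vanish,
and the number of communities may grow.

Their proof, the only one we know, follows \citet{zlz} in showing that every
row of the smoothed matrix $\tP$ is close to the corresponding row of the
probability matrix $\bP$. The error is split into bias and noise, and the noise
is handled by a separate concentration bound for centered cross products. In
all, the proof uses nine lemmas, an estimation theorem and its corollary, and
four concentration events.

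Closeness to $\bP$ is more than clustering needs. Permuting the columns of the
adjacency matrix $\bA$ can move $\tP$ far from $\bP$, yet it leaves the output
of KMP unchanged, because both stages depend only on inner products between
rows. We therefore work with inner products throughout:
\[
\bA\bA^\top\approx\bP\bP^\top\text{ off the diagonal}
\ \Longrightarrow\
\tP\tP^\top\approx\bP\bP^\top\text{ in every entry}
\ \Longrightarrow\
\text{exact recovery}.
\]
Both implications are deterministic.

Two lines of earlier work are closest to ours. The first concerns neighborhood
selection. The device of replacing a vertex by a similar one, so as to avoid
diagonal Gram entries, is taken from \citet{zlz} and is also used by
\citet{aq}. \citet{bunea} show that a dissimilarity of the same form separates
the groups of a block covariance model. For a leave-one-out smoother on
undirected graphons with a fixed number of separated blocks,
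\citet[Theorem~3.2]{ak} show that neighborhoods stay within blocks. The first
half of the proof of our Lemma~\ref{lem:gram} is an argument of this kind.

The second line concerns the clustering step. Our Lemma~\ref{lem:kmeans}
recasts the centroid argument of \citet{lyzinski}, which also appears in
\citet{aq}, in terms of pairwise distances. The diagonal of a Gram matrix is a
known obstacle to clustering: \citet{royer} and \citet{bunea} correct it, and
\citet{ndaoud} deletes it. What we add is the observation that neighborhood
smoothing itself makes this correction, by a single averaging identity. It has
the following consequences.

(i) The exact-recovery theorem follows in full without a row-wise estimation
bound, a bias--noise decomposition, or concentration of centered cross
products. Hoeffding's inequality is the only result we quote in its proof.

(ii) With Bernstein's inequality for the edges, the same proof allows a
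sparsity factor of order $(\log n/n)^{1/2}$ in place of $(\log n/n)^{1/4}$.

(iii) The row-wise bound of \citet{aq}, though no longer needed for recovery,
follows from a similar averaging step.

Sections~\ref{sec:framework} and~\ref{sec:method} recall the model and the
procedure. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:conclusions} concludes. All proofs are in
Appendix~\ref{sec:proofs}; the main theorem uses only
Sections~\ref{pf:kmeans}--\ref{pf:main}.

\section{Framework}\label{sec:framework}

We use the model $\mathrm{DSBM}(n,K_n,\boldsymbol\rho,\bB,\gamma_n)$ of
\citet{aq}, in which every parameter may depend on $n$. The labels
$\pi(1),\dots,\pi(n)\in[K_n]$ are independent with common law
$\boldsymbol\rho=(\rho_1,\dots,\rho_{K_n})$. We take $K_n\ge2$, since otherwise
there is nothing to recover. For $\bB\in[0,1]^{K_n\times K_n}$ and
$0<\gamma_n\le1$, put
\[
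P_{ij}=\gamma_nB_{\pi(i)\pi(j)},\qquad i,j\in[n].
\]
Given the labels, the entries $A_{ij}$ with $i\ne j$ are independent
$\mathrm{Bernoulli}(P_{ij})$ variables, and $A_{ii}=0$.

Write $i\sim j$ when $\pi(i)=\pi(j)$; in this case
$\bP_{i\cdot}=\bP_{j\cdot}$. Let $n_a$ be the size of community $a$, and set
\[
\nmin=\min_an_a,\qquad \rmin=\min_a\rho_a,\qquad
\dB=\min_{a\ne b}\|\bB_{a\cdot}-\bB_{b\cdot}\|_2,\qquad
r_n=\sqrt{\frac{\log n}{n}}.
\]
Each coordinate of $\gamma_n\bB_{\pi(i)\cdot}$ is repeated at least $\nmin$
times in $\bP_{i\cdot}$, so
\begin{equation}\label{eq:Delta}
\Delta:=\min_{i\not\sim j}\frac1n\|\bP_{i\cdot}-\bP_{j\cdot}\|_2^2
\ \ge\ (\gamma_n\dB)^2\,\frac{\nmin}{n}.
\end{equation}
The normalized Gram matrices $G^A=n^{-1}\bA\bA^\top$ and
$G^P=n^{-1}\bP\bP^\top$ have entries in $[0,1]$. In particular,
\[
D:=\max_u|G^A_{uu}-G^P_{uu}|\le1.
\]
The entry $G^P_{ij}$ depends on $i$ and $j$ only through their communities.

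\section{Methodology}\label{sec:method}

\subsection{Neighborhood smoothing}

For $i\ne j$, the dissimilarity used by KMP is
\[
d(i,j)=\max_{k\ne i,j}|G^A_{ik}-G^A_{jk}|.
\]
Given $h\in(0,1)$, let $s=\lceil h(n-1)\rceil$, and let $q_i$ be the $s$th
smallest of the $n-1$ numbers $d(i,j)$, $j\ne i$. The neighborhood and the
smoothed row of vertex $i$ are
\[
N_i=\{j\ne i:d(i,j)\le q_i\},\qquad
\tP_{i\cdot}=\frac1{|N_i|}\sum_{u\in N_i}\bA_{u\cdot}.
\]
Ties are kept, and $|N_i|\ge s$. We write $\widetilde G=n^{-1}\tP\tP^\top$.

\subsection{\texorpdfstring{$K$}{K}-means clustering}

A \emph{$K$-means solution} for a matrix $\mathbf X$ is a global minimizer of
$\|\mathbf C-\mathbf X\|_F$ among matrices $\mathbf C$ with at most $K_n$
distinct rows. These rows are the centroids, and vertices sharing a centroid
form a cluster. KMP returns the clusters of a $K$-means solution for $\tP$. We
say that \emph{KMP is exact} if, for every such solution, the clusters are the
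true communities.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Exact recovery}

We start with two deterministic lemmas. The first gives a condition on pairwise
distances under which $K$-means succeeds.

\begin{lemma}[Recovery from pairwise distances]\label{lem:kmeans}
Let $\mathbf X$ have rows $x_1,\dots,x_n$. Suppose $\nmin\ge1$, let
$\beta\ge0$, and put $R=\beta\sqrt{n/\nmin}$. If
\[
\|x_i-x_j\|_2\le\beta\quad\text{for }i\sim j,\qquad
\|x_i-x_j\|_2>3R\quad\text{for }i\not\sim j,
\]
then the clusters of every $K$-means solution for $\mathbf X$ are the true
communities.
\end{lemma}

Distances involve the diagonal of a Gram matrix, where $G^A$ is in general a
poor estimate of $G^P$. The second lemma shows that smoothing removes this
defect.

\begin{lemma}[Smoothing corrects the diagonal]\label{lem:gram}
Suppose that $\nmin>s$, that
\begin{equation}\label{eq:gram}
|G^A_{uv}-G^P_{uv}|\le\epsilon\qquad\text{for all }u\ne v,
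\end{equation}
and that $\Delta>8\epsilon$. Then, for all $i$ and $j$, including $i=j$,
\[
|\widetilde G_{ij}-G^P_{ij}|\le\eta:=\epsilon+D/s.
\]
\end{lemma}

The theorem has two assumptions. The first is that of \citet{aq}. The second is
theirs with a smaller constant; see Remark~\ref{rem:constant}.

\begin{assumption}\label{as:size}
For some constants $C_\rho>C_\pi>0$, we have $\rmin\ge C_\rho r_n$ for all
large $n$, and $\epsilon_\pi:=C_\pi r_n$ satisfies
$n\epsilon_\pi^2/2-\log(2K_n)\to\infty$.
\end{assumption}

\begin{assumption}\label{as:sep}
For all large $n$, $\ \gamma_n\dB\rmin\ge16\,(\log n/n)^{1/4}$.
\end{assumption}

\begin{theorem}[Exact recovery]\label{thm:main}
Let $\bA$ follow $\mathrm{DSBM}(n,K_n,\boldsymbol\rho,\bB,\gamma_n)$ under
Assumptions~\ref{as:size} and~\ref{as:sep}, and let $h=C_hr_n$ for a constant
$0<C_h<C_\rho-C_\pi$. Then KMP is exact with probability tending to one.
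\end{theorem}

\begin{remark}[The separation constant]\label{rem:constant}
In place of $16$, \citet{aq} require a constant
$C_{\mathrm{sep}}>16C_1^{1/2}$. Here $C_1$ is the constant of their row-wise
bound, which they take to be $2C_h^{-1}+2C_m+4+16C_{AP}$ with
$C_m,C_{AP}>\sqrt8$. Thus $C_{\mathrm{sep}}>118$, and Theorem~\ref{thm:main}
contains their theorem.

One might instead let $C_1$ be any constant for which every row of $\tP-\bP$ has
norm at most $b=C_1^{1/2}(n\log n)^{1/4}$ with probability tending to one. That
reading is covered too. On the event \eqref{eq:size} below, their assumption
and \eqref{eq:Delta} give $\sqrt{n\Delta}>8b\sqrt{n/\nmin}$, so
Lemma~\ref{lem:kmeans} applies to $\tP$ with $\beta=2b$.
\end{remark}

\subsection{Sparser networks and row-wise error}

The next two results are by-products and play no part in the proof of
Theorem~\ref{thm:main}.

\begin{proposition}[Sparser networks]\label{prop:sparse}
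Theorem~\ref{thm:main} remains true if Assumption~\ref{as:sep} is replaced by
the condition $\gamma_n^{1/2}\dB\rmin\ge26\,(\log n/n)^{1/4}$ for all large $n$.
\end{proposition}

For fixed $K_n$, $\boldsymbol\rho$ and $\bB$, this lowers the sufficient degree
scale $n\gamma_n$ from $n^{3/4}(\log n)^{1/4}$ to $(n\log n)^{1/2}$.

\begin{proposition}[Row-wise error]\label{prop:row}
Suppose that Assumption~\ref{as:size} holds and $0<h<\rmin-\epsilon_\pi$. For
all large $n$ and every $\epsilon>2/n$,
\[
\frac1n\|\tP_{i\cdot}-\bP_{i\cdot}\|_2^2\le\frac1{|N_i|}+11\epsilon
\qquad\text{for all }i\in[n],
\]
with probability at least
$1-K_ne^{-n\epsilon_\pi^2/2}-2n^2e^{-2n(\epsilon-2/n)^2}$.
\end{proposition}

The row-wise theorem of \citet{aq} has the larger bound
$2/|N_i|+2\epsilon_m+4/n+16\epsilon$, where $\epsilon_m>0$, and a smaller
probability. It therefore follows from Proposition~\ref{prop:row}.

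\section{Conclusions}\label{sec:conclusions}

The success of KMP is explained by the concentration of community sizes and of
common out-neighbor counts. These counts select neighborhoods that lie within
communities, and their averages are the inner products of the smoothed rows.
Like the original theorem, our results concern the dissimilarity maximized over
all third vertices and a global $K$-means minimizer. We do not claim that the
separation conditions are necessary.

\begin{thebibliography}{99}

\bibitem[Aalipur and Kilby(2026)]{ak}
Aalipur, B. and Kilby, R. (2026). Leave-one-out neighborhood smoothing for
graphons: Berry--Esseen bounds and edge-wise confidence intervals.
arXiv:2602.02319.

\bibitem[Aalipur and Qin(2026)]{aq}
Aalipur, B. and Qin, Y. (2026). Exact recovery by neighborhood smoothing in
directed stochastic block models. arXiv:2601.16427.

\bibitem[Abbe(2018)]{abbe}
Abbe, E. (2018). Community detection and stochastic block models: recent
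developments. \emph{Journal of Machine Learning Research}, 18(177):1--86.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration
Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Bunea et~al.(2020)]{bunea}
Bunea, F., Giraud, C., Luo, X., Royer, M., and Verzelen, N. (2020). Model
assisted variable clustering: minimax-optimal recovery and algorithms.
\emph{Annals of Statistics}, 48:111--137.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Holland et~al.(1983)]{holland}
Holland, P.~W., Laskey, K.~B., and Leinhardt, S. (1983). Stochastic
blockmodels: first steps. \emph{Social Networks}, 5:109--137.

\bibitem[Lyzinski et~al.(2014)]{lyzinski}
Lyzinski, V., Sussman, D.~L., Tang, M., Athreya, A., and Priebe, C.~E. (2014).
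Perfect clustering for stochastic blockmodel graphs via adjacency spectral
embedding. \emph{Electronic Journal of Statistics}, 8:2905--2922.

\bibitem[Ndaoud(2018)]{ndaoud}
Ndaoud, M. (2018). Sharp optimal recovery in the two-component Gaussian mixture
model. arXiv:1812.08078.

\bibitem[Royer(2017)]{royer}
Royer, M. (2017). Adaptive clustering through semidefinite programming.
arXiv:1705.06615.

\bibitem[Zhang et~al.(2017)]{zlz}
Zhang, Y., Levina, E., and Zhu, J. (2017). Estimating network edge
probabilities by neighbourhood smoothing. \emph{Biometrika}, 104:771--783.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:kmeans}}\label{pf:kmeans}

\begin{proof}
Let $c_1,\dots,c_n$ be the rows of a solution. Using one row of $\mathbf X$
from each community as that community's centroid is feasible, so
$\sum_i\|x_i-c_i\|_2^2\le n\beta^2=\nmin R^2$. Hence each community $a$
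contains a vertex $i$ with $\|x_i-c_i\|_2\le R$; put $\mu_a=c_i$. Since
$\beta\le R$, the triangle inequality gives, for every $j$,
\[
\|x_j-\mu_a\|_2\le2R\quad\text{if and only if}\quad\pi(j)=a.
\]
Thus $\mu_1,\dots,\mu_{K_n}$ are distinct, so they are all the centroids, and
$\mu_{\pi(j)}$ is the unique centroid nearest to $x_j$. By optimality,
$c_j=\mu_{\pi(j)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gram}}\label{pf:gram}

\begin{proof}
If $j\sim i$ and $j\ne i$, rows $i$ and $j$ of $G^P$ coincide, so
\eqref{eq:gram} gives $d(i,j)\le2\epsilon$. There are at least $s$ such $j$,
and therefore
\begin{equation}\label{eq:near}
d(i,u)\le q_i\le2\epsilon\qquad\text{for all }u\in N_i.
\end{equation}
If $j\not\sim i$, use $\nmin\ge2$ to choose $k\sim i$ and $\ell\sim j$ outside
$\{i,j\}$. Then
\[
8\epsilon<\frac1n\|\bP_{i\cdot}-\bP_{j\cdot}\|_2^2
=(G^P_{ik}-G^P_{jk})-(G^P_{i\ell}-G^P_{j\ell})
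\le2d(i,j)+4\epsilon,
\]
so $j\notin N_i$. Thus $N_i$ lies within the community of $i$.

For arbitrary $i$ and $j$, it follows that $G^P_{uv}=G^P_{ij}$ whenever
$u\in N_i$ and $v\in N_j$. By bilinearity,
\[
\widetilde G_{ij}-G^P_{ij}
=\frac1{|N_i||N_j|}\sum_{u\in N_i}\sum_{v\in N_j}(G^A_{uv}-G^P_{uv}).
\]
The terms with $u\ne v$ have absolute value at most $\epsilon$. Those with
$u=v$ have absolute value at most $D$ and form a fraction
$|N_i\cap N_j|/(|N_i||N_j|)\le1/s$ of all terms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Exact Recovery)}\label{pf:main}

We use the inequality of \citet{hoeffding}: if $X$ is a sum of at most $n$
independent $[0,1]$-valued variables and $t>0$, then each of the events
$X-\mathbb EX\ge nt$ and $X-\mathbb EX\le-nt$ has probability at most
$e^{-2nt^2}$.

\begin{proof}
\emph{Concentration.} Each $n_a$ is $\mathrm{Binomial}(n,\rho_a)$, so
$\nmin>n(\rmin-\epsilon_\pi/2)$ except with probability at most
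$K_ne^{-n\epsilon_\pi^2/2}=o(1)$. Since $\rmin>h+\epsilon_\pi$ and
$n\epsilon_\pi\to\infty$, for large $n$ this implies
\begin{equation}\label{eq:size}
\nmin>n\rmin/2\qquad\text{and}\qquad\nmin>nh+2>s+1.
\end{equation}
Given the labels and $u\ne v$, the count
$nG^A_{uv}=\sum_{k\ne u,v}A_{uk}A_{vk}$ is a sum of independent Bernoulli
variables. Its mean is $nG^P_{uv}$ less the two terms $k=u,v$, each at most
$\gamma_n^2\le1$. A union bound over unordered pairs gives, for $\epsilon>2/n$,
\begin{equation}\label{eq:prob}
\mathbb P\{\text{\eqref{eq:gram} fails}\}\le n^2e^{-2n(\epsilon-2/n)^2}.
\end{equation}
Take $\epsilon=\sqrt2\,r_n+2/n$, so that this bound is $n^{-2}$, and suppose
from now on that \eqref{eq:gram} and \eqref{eq:size} hold. Because $D\le1$ and
$1/s=O(r_n/\log n)$, we have $\eta=\epsilon+D/s\le3r_n/2$ for large $n$.
By \eqref{eq:Delta} and Assumption~\ref{as:sep},
$\Delta\nmin/n\ge(\gamma_n\dB\rmin/2)^2\ge64r_n$. Hence
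\begin{equation}\label{eq:gap}
\Delta>40\,\eta\,n/\nmin.
\end{equation}

\emph{Recovery.} In particular $\Delta>8\epsilon$, so Lemma~\ref{lem:gram}
applies. It shows that
\[
\frac1n\|\tP_{i\cdot}-\tP_{j\cdot}\|_2^2
=\widetilde G_{ii}+\widetilde G_{jj}-2\widetilde G_{ij}
\]
is within $4\eta$ of $n^{-1}\|\bP_{i\cdot}-\bP_{j\cdot}\|_2^2$. This quantity
is therefore at most $4\eta$ when $i\sim j$, and at least
$\Delta-4\eta>36\,\eta\,n/\nmin$ when $i\not\sim j$. These are the hypotheses
of Lemma~\ref{lem:kmeans} for $\mathbf X=\tP$ and $\beta^2=4n\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sparse}}

If $X$ is a sum of independent Bernoulli variables with $\mathbb EX\le m$, and
$0<t\le m$, then Bernstein's inequality \citep[Chapter~2]{blm} gives
\[
\mathbb P\{|X-\mathbb EX|\ge t\}\le2e^{-t^2/(2m+2t/3)}\le2e^{-t^2/(3m)}.
\]

\begin{proof}
Since $\dB\le\sqrt{K_n}$ and $\rmin\le1/K_n$, the hypothesis forces
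$\gamma_n\ge676r_n$. Condition on the labels. Apply the inequality to each
$nG^A_{uv}$, $u\ne v$, with $m=n\gamma_n^2$ and $t=3n\gamma_nr_n$, and to each
out-degree $nG^A_{uu}$ with $m=t=n\gamma_n$. Except with probability at most
$n^{-1}+2ne^{-n\gamma_n/3}=o(1)$, we obtain \eqref{eq:gram} with
$\epsilon=3\gamma_nr_n+2\gamma_n^2/n$, and both $G^A_{uu}$ and $G^P_{uu}$ lie
in $[0,2\gamma_n]$ for all $u$. Thus $D\le2\gamma_n$, and
$\eta\le4\gamma_nr_n$ for large $n$. On the event \eqref{eq:size},
\[
\Delta\nmin/n\ge(\gamma_n\dB\rmin/2)^2\ge169\gamma_nr_n>40\eta.
\]
This is \eqref{eq:gap}, and the recovery step of Section~\ref{pf:main} applies
unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:row}}

\begin{proof}
Given the labels, $\langle\bA_{u\cdot},\bP_{i\cdot}\rangle$ is a sum of
independent $[0,1]$-valued variables with mean at least $nG^P_{ui}-1$. By
Hoeffding's inequality, the event
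\[
n^{-1}\langle\bA_{u\cdot},\bP_{i\cdot}\rangle\ge G^P_{ui}-\epsilon
\qquad\text{for all }u,i
\]
fails with probability at most the right side of \eqref{eq:prob}. So this
event, \eqref{eq:gram} and \eqref{eq:size} hold together with the stated
probability.

Let $u\in N_i$. Inequality \eqref{eq:near}, whose proof did not use the
condition on $\Delta$, gives $|G^P_{uk}-G^P_{ik}|\le4\epsilon$ for $k\ne i,u$.
The same bound then holds for all $k$, because $\nmin\ge3$ ensures that every
community has a vertex outside $\{i,u\}$. For distinct $u,v\in N_i$, therefore,
\[
\frac1n\langle\bA_{u\cdot}-\bP_{i\cdot},\,\bA_{v\cdot}-\bP_{i\cdot}\rangle
\le(G^P_{uv}-G^P_{iv})+(G^P_{ii}-G^P_{ui})+3\epsilon\le11\epsilon.
\]
For $u=v$ the left side is at most $1$. Its average over
$(u,v)\in N_i\times N_i$ equals $n^{-1}\|\tP_{i\cdot}-\bP_{i\cdot}\|_2^2$,
which proves the bound.
\end{proof}

\end{document}
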